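# Complexity Analysis of Order Selection Using the Continuous LASSO

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the number of sources is known, the regularization parameter of the continuous LASSO is often tuned until the estimate has that order. At high SNR, Panahi and Viberg found that the values giving no false alarm form a half-line, and they used its endpoint. We ask what remains of this picture without linearization, for a uniform linear array with $m$ sensors. We show that the worst-case number of order changes along the regularization path is $2^{\Theta(m)}$ for every fixed number of snapshots. We also show that finding the smallest regularization parameter that gives a prescribed order is NP-hard, even for one snapshot. With several snapshots, exponentially many changes can occur while all estimated directions stay any prescribed number of beamwidths apart. Earlier exponential examples for LASSO rely on a specially designed dictionary. Here the dictionary is the Fourier manifold, and only the data are chosen.**

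## I. Introduction

Sparse regression by LASSO [1] has become a standard tool for estimating frequencies and directions of arrival. Its gridless form is known as atomic norm denoising [2], [3], the Beurling LASSO [4], or the Continuous LASSO (CLASS) [5]. Unlike a classical estimator, it is not told the model order. The order is controlled indirectly by a Regularization Parameter (RP), and several algorithms move along the regularization path until a desired number of sources is found [6], [7].

Panahi and Viberg [5] treat CLASS as a parametric estimator of varying order. When the true order is known, they select the smallest RP that returns it, denoted by $\lambda_b$. In their high-SNR linearization, and under their pure consistency condition, the RPs without false alarms form the half-line $[\lambda_b,\infty)$, and $\lambda_b$ is the maximum of an explicit spectrum. Two questions follow. How often can the exact estimator leave an order and return to it? And can $\lambda_b$ still be computed efficiently?

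The available theory for the continuum is local. The order is stable for small noise and small RP under a nondegeneracy condition [8], and the estimate is locally smooth for almost all data [9]. Global results concern finite dictionaries. Mairal and Yu [10] constructed a dictionary with $p$ columns whose path has $(3^p+1)/2$ segments, following a related example for support vector machines [11]. Sharma [12] recently used such paths to study the hardness of tuning by validation. Li and Singer [13] showed that a random perturbation of the dictionary makes the path length polynomial with high probability. These results do not settle the question for an array, whose dictionary can be neither designed nor perturbed. We are not aware of a superpolynomial lower bound or a hardness result for the Fourier manifold.

Our approach is to let some of the estimated atoms take over the role of the design. Their positions and amplitudes determine how much weaker atoms interact, and we show that this interaction can be programmed. The pattern that we program extends the exponential complementarity problems of Murty [14] and Fathi [15], and it uses the folding map familiar from neural networks [16].

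The results of this paper are as follows:

- The order of CLASS can change $2^{\lfloor (m-1)/2\rfloor}-1$ times with $m$ sensors and one snapshot. With $T$ snapshots it never changes more than $9^{m(T+6)}$ times.
- With several snapshots, exponential oscillation persists at any fixed separation between the estimated directions.
- Computing $\lambda_b$ is NP-hard for a single snapshot.

## II. Mathematical Modeling

### A. CLASS on a Uniform Linear Array

Let $a(\theta)=(1,e^{\mathrm i\theta},\dots,e^{\mathrm i(m-1)\theta})^T$, where $\theta\in\mathbb R/2\pi\mathbb Z$. We call $2\pi/m$ a beamwidth. Data matrices carry the real inner product $\langle U,V\rangle=\operatorname{Re}\operatorname{tr}U^HV$ and its norm. For $X\in\mathbb C^{m\times T}$ and $\lambda>0$, CLASS minimizes

$$
\frac12\Big\|X-\sum_l a(\theta_l)S_l\Big\|^2+\lambda\sum_l\|S_l\| \tag{1}
$$

over finite sets of directions $\theta_l$ and row vectors $S_l\in\mathbb C^T$. Define

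$$
\psi_Z(\theta)=\tfrac12\big(1-\|a(\theta)^HZ\|^2\big),\qquad \mathcal K=\{Z:\psi_Z\ge0\}.
$$

The following optimality conditions are standard [2], [3].

*Lemma 1.* Minimizers of (1) exist. They share the residual $\lambda Z$, which is the projection of $X$ onto $\lambda\mathcal K$. A decomposition is a minimizer if and only if $S_l=p_l\,a(\theta_l)^HZ$ for some $Z\in\mathcal K$ and $p_l\ge0$ satisfying

$$
X=(\lambda I+R)Z,\qquad R=\sum_l p_l\,a(\theta_l)a(\theta_l)^H,\qquad p_l\,\psi_Z(\theta_l)=0. \tag{2}
$$

As in [5], $Z$ is called the verifier. Parseval's identity gives $\|Z\|\le1$. By the projection property, both $\lambda Z$ and the fit $RZ$ are 1-Lipschitz in $X$. If $\psi_Z\not\equiv0$, it has at most $m-1$ zeros. Their steering vectors are independent, so the minimizer is then unique.

### B. The Order as a Function of the RP

Let $n_X(\lambda)$ be the least number of atoms in a minimizer of (1). We say that the order changes $N$ times if there are $\lambda_0>\dots>\lambda_N>0$ with $n_X(\lambda_i)\ne n_X(\lambda_{i-1})$ for every $i$. Let $N(m,T)$ be the supremum of such $N$ over all data. For a prescribed order $n$, put

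$$
\lambda_b(X,n)=\inf\{\lambda>0:n_X(\lambda)=n\},\qquad \inf\emptyset=\infty .
$$

## III. Critical Configurations, Folding Forests and CLASS

### A. Preliminaries on Small Parameters

Each construction fixes a bounded number of small parameters, one after another. The constant in $O(\cdot)$ may depend on everything fixed before the current parameter.

For the hardness result, where $T=1$, we also need the size of these constants. They are at most $W^{\mathrm{poly}(m)}$, where $W\ge2$ bounds the earlier numbers and the reciprocals of the earlier parameters. Indeed, the estimates use only Taylor's formula for trigonometric polynomials and three kinds of inversion:

- operators with an explicit lower bound;
- Gram matrices of distinct steering vectors, controlled by the Vandermonde determinant;
- nonsingular rational matrices of polynomial bit length, controlled by Cramer's rule.

Thus every small parameter can be taken to be a power of $1/4$ with a polynomially bounded exponent.

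### B. First Order Linearization

We start from data at which many atoms are about to appear.

*Definition 1.* A *critical configuration* consists of $Z_0\in\mathcal K$, finitely many nodes $\theta_l$, and weights $p_l^0\ge0$. The function $\psi_0=\psi_{Z_0}$ must vanish at the nodes and satisfy $\psi_0(\theta)\ge\kappa\operatorname{dist}(\theta,\{\theta_l\})^2$ for some $\kappa>0$. Nodes of positive weight are *anchors*, and the others are *switches*.

Put $R_0=\sum_l p_l^0a(\theta_l)a(\theta_l)^H$ and $X_0=(I+R_0)Z_0$. Let $B(\theta)=a(\theta)a(\theta)^HZ_0$, and write $B_l,B_l'$ for its value and derivative at $\theta_l$. Define the self-adjoint operator

$$
\mathcal AU=(I+R_0)U+\sum_{\text{anchors}}c_l\langle B_l',U\rangle B_l',\qquad c_l=\frac{p_l^0}{\psi_0''(\theta_l)}. \tag{3}
$$

Note that $\mathcal A\succeq I$. Let $\mathcal V$ be the orthogonal complement of the anchors' $B_l$. Let $\mathcal GF$ be the minimizer of $\frac12\langle U,\mathcal AU\rangle-\langle F,U\rangle$ over $U\in\mathcal V$. If $\mathbf A$ maps a real vector to the corresponding combination of the anchors' $B_l$, then

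$$
\mathcal G=\mathcal A^{-1}-\mathcal A^{-1}\mathbf A(\mathbf A^*\mathcal A^{-1}\mathbf A)^{-1}\mathbf A^*\mathcal A^{-1}. \tag{4}
$$

*Lemma 2.* Let $X=X_0+Y$ and $\lambda=1-t$, with $r=\|Y\|+|t|$ sufficiently small. The estimate is unique. It has one atom within $O(r)$ of each anchor, at most one within $O(r)$ of each switch, and no other atoms.

Let $p_j\ge0$ be the amplitude norm at switch $j$. There are numbers $w_j=\psi_Z(\theta_j)+O(r^2)$ with $w_j\ge0$, $p_jw_j=0$ and

$$
w_j=\Big\langle B_j,\ \mathcal G\Big(\sum_{\text{switches}}p_iB_i-Y-tZ_0\Big)\Big\rangle+O(r^2). \tag{5}
$$

*Proof.* See Appendix A. ∎

This is a sensitivity expansion of a classical type [17], and the curvature term in (3) also appears in [9]. What matters here is that the numbers $c_l$ can be chosen freely through the anchor weights.

### C. Folding Forests

A *folding forest* is a rooted forest on units $1,\dots,k$, numbered so that parents precede children, together with real offsets $\beta_j$. For an input $\tau\in\mathbb R$, the units take the values

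$$
u_j(\tau)=\tau+\beta_j\quad\text{for a root},\qquad u_j(\tau)=\beta_j-|u_{\text{parent}(j)}(\tau)|\quad\text{otherwise}.
$$

Let $L$ have unit diagonal, with $L_{ji}=2$ if $i$ is a strict ancestor of $j$, and zeros elsewhere. Let $b_j$ be the sum of the offsets of $j$ and its ancestors. Since $u-2u_+=-|u|$, we have

$$
u_j=\tau+b_j-\sum_{i<j}L_{ji}(u_i)_+ . \tag{6}
$$

*Lemma 3.* Suppose that $s,v\ge0$, $s^Tv=0$ and $v=Ls-b-\tau\mathbf 1-e$. Then

$$
\|s-v-u(\tau)\|_\infty\le3^k\|e\|_\infty,\qquad \|s\|_\infty\le3^k(|\tau|+\|b\|_\infty+\|e\|_\infty).
$$

*Proof.* We have $s=(s-v)_+$, so $s-v$ satisfies (6) with $b+e$ in place of $b$. Both bounds follow by induction, because $|x_j|\le E+2\sum_{i<j}|x_i|$ for all $j$ implies $|x_j|\le3^{j-1}E$. ∎

*Definition 2.* Consider a critical configuration with $k$ switches, and write $\mathbf Bp=\sum_{j\le k}p_jB_j$. The configuration *$\delta$-realizes* the forest if there are positive diagonal matrices $D_1,D_2$ such that

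$$
\|D_1\mathbf B^*\mathcal G\mathbf BD_2-L\|\le\delta,\qquad \|D_1\mathbf B^*\mathcal GZ_0-\mathbf 1\|\le\delta .
$$

In this case we put $Y_1=\mathbf BD_2L^{-1}b$.

*Theorem 1.* Fix a forest and $M>0$. Take a $\delta$-realization with $\delta$ sufficiently small, and then take $\epsilon$ sufficiently small. Suppose that $\|X-X_0-\epsilon Y_1\|\le\epsilon^2$ and $|\tau|\le M$. At $\lambda=1-\epsilon\tau$, the conclusions of Lemma 2 hold. Switch $j$ carries an atom if $u_j(\tau)\ge1/8$, and it carries none if $u_j(\tau)\le-1/8$.

*Proof.* Put $s=D_2^{-1}p/\epsilon$ and $v=D_1w/\epsilon$. For small $\epsilon$, equation (5) gives

$$
v=Ls-b-\tau\mathbf 1-e,\qquad \|e\|\le C\delta(1+\|s\|),
$$

where $C$ depends only on the forest and $M$. The second bound of Lemma 3 then gives $\|e\|=O(\delta)$. By the first bound, $s_j-v_j$ has the sign of $u_j(\tau)$ whenever $|u_j(\tau)|\ge1/8$. ∎

### D. Realization by the Array

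The next theorem is the main step of the paper.

*Theorem 2.* Every folding forest with $k$ units has a $\delta$-realization, for every $\delta>0$, in each of the following settings.

**a)** There is one snapshot, $m\ge2k+1$ is arbitrary, and there are $k$ anchors.

**b)** For any prescribed $\Delta>0$, the nodes are more than $\Delta$ beamwidths apart, $T=2k$, and $m\le C_\Delta k$.

*Proof.* See Appendices B and C. ∎

In part a), the forest is encoded by nested clusters of directions. In part b), it is encoded by correlations between waveforms.

## IV. Complexity Results

### A. The Number of Order Changes

*Theorem 3.* **a)** For $m\ge3$ and $T\ge1$,

$$
2^{\lfloor(m-1)/2\rfloor}-1\ \le\ N(m,T)\ \le\ 9^{m(T+6)} .
$$

**b)** Let $T=1$ and $k=\lfloor(m-1)/2\rfloor\ge1$. There is a nonempty open set of data on which $\{\lambda:n_X(\lambda)=k+j\}$ has at least $\binom kj$ connected components, for every $0\le j\le k$.

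**c)** For every $\Delta$ and $k$, there is a nonempty open set of data, with $m\le C_\Delta k$ and $T=2k$, on which the order changes at least $2^k-1$ times within one interval of RPs. Throughout that interval the estimate is unique, and its directions are at least $\Delta$ beamwidths apart.

*Proof.* The upper bound is proved in Appendix D. For the rest, consider the chain

$$
u_1=\tau-2^k,\qquad u_{j+1}=2^{k-j}-|u_j|\quad(1\le j<k).
$$

At an odd $\tau\in(0,2^{k+1})$, each $u_j$ is odd and $|u_j|<2^{k-j+1}$. In particular $u_k=\pm1$. The signs determine $\tau$ by backward substitution, so these $2^k$ inputs produce all $2^k$ sign patterns.

At an even $\tau$ in the same interval, all $u_j$ are even. The bound $|u_j|<2^{k-j+1}$ persists until a zero occurs, so some $u_j$ vanishes. Every later unit has $|u_i|=2^{k-i+1}\ge2$. Hence exactly one unit vanishes. All units are 1-Lipschitz in $\tau$, so the patterns at consecutive odd inputs differ in exactly one sign.

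Now apply Theorems 1 and 2 with $M=2^{k+1}$. At the odd inputs, the order equals the number of anchors plus the number of positive units. This proves b), c), and the lower bound for $T=1$. Appending zero snapshots gives the lower bound for every $T$. ∎

For example, with seven sensors and one snapshot, a decreasing sequence of RPs can return $3,4,5,4,5,6,5,4$ sources. Since the sets of data are open, this behavior has positive probability under Gaussian noise at every finite SNR.

### B. Known Order and Adaptive Regularization

A long path does not by itself make $\lambda_b$ hard to find, because an algorithm need not follow the path. The next theorem excludes any efficient shortcut unless P = NP.

*Theorem 4.* Given one snapshot $x\in(\mathbb Q+\mathrm i\mathbb Q)^m$ and an integer $n$, it is NP-hard to distinguish the following cases:

1. For some $\lambda\in(0,1)$, the estimate is unique and has order $n$.
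2. For every $\lambda\in(0,1]$, we have $n_x(\lambda)>n$.

In particular, deciding whether $\lambda_b(x,n)<1$ is NP-hard.

*Proof.* See Appendix E. ∎

Thus each instance of (1) is convex, but choosing the least regularized instance with the correct order is intractable in the worst case.

## V. Concluding Remarks

We studied the order of CLASS along its whole regularization path. The Fourier structure does not prevent exponential oscillation, and it does not make the adaptive RP of [5] easy to compute. This is consistent with [5], where the sources are fixed and the noise tends to zero.

The results concern the worst case and the exact order. The oscillating atoms are very weak, and the hard instances require exponentially fine resolution in $\lambda$. Some smallness is unavoidable, because the fit is 1-Lipschitz in $\lambda$. We make no claim about typical data or about thresholded estimates. The exact exponential growth rate of $N(m,1)$ remains open. So does the question of whether one snapshot allows exponential oscillation with separated directions.

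## Appendix A: Proof of Lemma 2

At $\lambda=1-t$, the pair $(Z_0,R_0)$ satisfies (2) for the data $X_0-tZ_0$. The Lipschitz property therefore gives

$$
\dot Z:=Z-Z_0=O(r),\qquad RZ-R_0Z_0=O(r).
$$

Moreover,

$$
\psi_Z(\theta)=\psi_0(\theta)-\langle B(\theta),\dot Z\rangle-\tfrac12\|a(\theta)^H\dot Z\|^2 .
$$

We have $\psi_0''(\theta_l)\ge2\kappa$, and Bernstein's inequality gives $|\psi_0'''|\le m^3$. Take an arc around each node, with radius the smaller of $\kappa/m^3$ and one third of the node separation. For small $r$, the function $\psi_Z$ is strictly convex on each arc and positive outside the arcs. Its minimizer $\hat\theta_l$ on the $l$th arc and its minimum $w_l\ge0$ satisfy

$$
\hat\theta_l-\theta_l=\frac{\langle B_l',\dot Z\rangle}{\psi_0''(\theta_l)}+O(r^2),\qquad w_l=\psi_Z(\theta_l)+O(r^2)=-\langle B_l,\dot Z\rangle+O(r^2). \tag{7}
$$

The estimate is therefore unique and supported on $\{\hat\theta_l\}$, with $p_lw_l=0$.

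Since $\sum_lp_l=\langle Z,RZ\rangle=O(1)$, we get $\sum_l(p_l-p_l^0)B_l=O(r)$. There are fewer than $m$ nodes, and $B_l$ is $a(\theta_l)$ times a unit row vector. Vandermonde independence gives $p_l-p_l^0=O(r)$. Every anchor thus keeps its atom and has $w_l=0$. By (7), $\dot Z$ lies within $O(r^2)$ of $\mathcal V$.

Expanding (2) and using (7), we obtain

$$
\begin{aligned}
Y+tZ_0&=(I+R_0)\dot Z+\sum_lp_l^0(\hat\theta_l-\theta_l)B_l'+\sum_l(p_l-p_l^0)B_l+O(r^2)\\
&=\mathcal A\dot Z+\sum_l(p_l-p_l^0)B_l+O(r^2).
\end{aligned}
$$

The operator $\mathcal G$ annihilates the anchors' $B_l$, and $\mathcal G\mathcal A$ is the identity on $\mathcal V$. Hence

$$
\dot Z=\mathcal G\Big(Y+tZ_0-\sum_{\text{switches}}p_iB_i\Big)+O(r^2).
$$

Substitution into (7) gives (5). ∎

## Appendix B: Proof of Theorem 2a

For use in Appendix E, we allow $G\ge0$ additional switches, called *guards*, at fixed nonzero directions, where $2k+G\le m-1$. The map $\mathbf B$ always refers to the $k$ switches of the forest.

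Let $e_0=(1,0,\dots,0)^T$. The vector $\mathrm ie_0$ is orthogonal to $e_0$ and to every $a(\theta)$. It is fixed by the limiting operators below and plays no role. We identify each $U$ in its orthogonal complement with the real trigonometric polynomial $f(\theta)=\langle a(\theta),U\rangle$. Then $e_0$ becomes the constant $1$, and the functions $1,\cos r\theta,\sin r\theta$ for $1\le r<m$ are orthonormal.

**Step 1: A positive constant.** Let $\Pi$ be the orthogonal projection onto $\mathcal W_0=\{f:f(\theta)=O(\theta^{2k})\}$. Put

$$
f_*=\Pi1,\qquad \gamma=f_*^{(2k)}(0)/(2k)!.
$$

This is a variant of the limiting certificate for clustered sources in [18]. We claim that $\gamma>0$.

By symmetry, $f_*(\theta)=F(\cos\theta)$ with $F(y)=(1-y)^kS(y)$ and $\deg F\le m-1$. Writing bars for means over the circle, the inner product is $2\overline{fg}-\bar f\bar g$. The normal equations read

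$$
\overline{(f_*-c)g}=0\quad(g\in\mathcal W_0),\qquad c=\tfrac12(1+\bar f_*)=\tfrac12(1+\|f_*\|^2)>0 .
$$

Thus the nonzero polynomial $F-c$ is orthogonal to all polynomials of degree at most $m-1-k$, with weight $(1-y)^k(1-y^2)^{-1/2}$. It therefore has at least $m-k$ sign changes in $(-1,1)$.

Rolle's theorem gives $m-k-1$ zeros of $F'$ between them. Together with the zero of multiplicity $k-1$ at $y=1$, these exhaust the zeros of $F'$. So $S(1)\ne0$, and $F$ decreases from $c$ to $0$ after the last sign change. Hence $\gamma=S(1)/2^k>0$.

The number $\gamma$ is rational with polynomial bit length. Define the linear functional

$$
\iota(f)=\frac{(\Pi f)^{(2k)}(0)}{\gamma\,(2k)!},\qquad\text{so that }\iota(1)=1 .
$$

**Step 2: Nested clusters.** For a small $\nu\le1/3$, put

$$
\chi_j=\sum_{i=j\text{ or an ancestor of }j}\nu^{2i-1},\qquad \zeta_j=\chi_j+\nu^{2j},\qquad \xi_j=\chi_j-\nu^{2j},\qquad V_{jl}=\frac{\zeta_l-\xi_l}{\zeta_j-\xi_l}.
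$$

A nonzero polynomial in $\nu$ with coefficients in $\{0,\pm1\}$ has modulus at least half that of its lowest term. In particular, these $2k$ points are at least $\nu^{2k}/2$ apart.

We have $V_{jj}=1$, and $V_{jl}=2+O(\nu)$ if $l$ is a strict ancestor of $j$. In all other cases, $\zeta_j-\xi_l$ contains the terms $-\nu^{2l-1}$ and $\nu^{2j}$, so

$$
|V_{jl}|\le4\min(\nu,\nu^{2(l-j)}).
$$

Let $\Gamma=\operatorname{diag}(\nu^{-j})$. The $(l,j)$ entry of $\Gamma V^T\Gamma^{-1}$ is $V_{jl}\nu^{j-l}$, which is $O(\nu)$ for $j\ne l$. Therefore

$$
V\Gamma V^T\Gamma^{-1}=L+O(\nu). \tag{8}
$$

**Step 3: The anchor weights.** For a small $h$, place the anchors at $\alpha_l=h\xi_l$ and the switches at $\theta_j=h\zeta_j$. In this step, compute (3) and (4) with $Z_0=e_0$ and $R_0=0$, treating the $c_l$ as free parameters. Then $\mathcal V=\{f:f(\alpha_l)=0\text{ for all }l\}$, and

$$
\langle f,\mathcal Af\rangle=\|f\|^2+\sum_lc_lf'(\alpha_l)^2 .
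$$

Put

$$
q(\theta)=\prod_l(\theta-\alpha_l),\qquad \Phi=\operatorname{diag}(q(\theta_j)^2),\qquad \sigma_l(f)=\frac{f'(\alpha_l)}{q'(\alpha_l)^2(\theta_l-\alpha_l)} .
$$

For $f\in\mathcal V$, Hermite interpolation at the anchors, with its remainder, gives

$$
\frac{f(\theta_j)}{q(\theta_j)^2}=\sum_lV_{jl}\,\sigma_l(f)+\frac{f^{(2k)}(0)}{(2k)!}+O(h)\|f\|. \tag{9}
$$

Choose $c_l>0$ so that $c_lf'(\alpha_l)^2=\sqrt h\,\nu^l\sigma_l(f)^2$.

Let $J$ be the least-norm right inverse of $\sigma:\mathcal V\to\mathbb R^k$. We claim that $\|J\|=O(h)$. A unit vector $\sigma$ prescribes derivatives $y_l=O(h^{2k-1})$ at the anchors. They are attained by

$$
\sum_ly_l\sin(\theta-\alpha_l)\prod_{i\ne l}\frac{\sin^2((\theta-\alpha_i)/2)}{\sin^2((\alpha_l-\alpha_i)/2)},
$$

which belongs to $\mathcal V$ and has norm $O(h)$.

The kernel of $\sigma$ consists of the multiples of $\prod_l\sin^2((\theta-\alpha_l)/2)$ by trigonometric polynomials of degree at most $m-1-k$. Its orthogonal projection is therefore $\Pi_h=\Pi+O(h)$. This kernel is orthogonal to the range of $J$, so the quadratic form splits and

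$$
\mathcal G=\Pi_h+J\Sigma J^*,\qquad \Sigma=(J^*J+\sqrt h\,\Gamma^{-1})^{-1}=h^{-1/2}\big(\Gamma+O(h^{3/2})\big).
$$

By (9), $\Phi^{-1}\mathbf B^*\Pi_h=\gamma\mathbf 1\iota+O(h)$ and $\Phi^{-1}\mathbf B^*J=V+O(h)$. Take

$$
D_1=\gamma^{-1}\Phi^{-1},\qquad D_2=\gamma\sqrt h\,\Phi^{-1}\Gamma^{-1}.
$$

Multiplying out gives

$$
\begin{aligned}
D_1\mathbf B^*\mathcal G\mathbf BD_2&=V\Gamma V^T\Gamma^{-1}+O(\sqrt h),&\qquad D_1\mathbf B^*\mathcal G&=\mathbf 1\iota+O(\sqrt h),\\
\mathcal G\mathbf BD_2&=O(\sqrt h),&\mathcal G&=\Pi+O(h).
\end{aligned} \tag{10}
$$

**Step 4: An actual configuration.** Let $P(\theta)$ be the product of $\sin^2((\theta-\vartheta)/2)$ over all nodes $\vartheta$, including the guards. For a small $\eta$, define

$$
Q_0=\exp\big([\log(1-\eta P)]_+\big).
$$

Here $[\cdot]_+$ keeps half of the constant Fourier term and all terms $e^{-\mathrm ir\theta}$ with $r\ge1$. Thus $Q_0$ is the outer spectral factor of $1-\eta P$. By the Fejér–Riesz theorem [19], it is a polynomial in $e^{-\mathrm i\theta}$ of degree $\deg P\le m-1$. Hence $Q_0=a(\theta)^HZ_0$ for some $Z_0$, and $\psi_0=\eta P/2$ satisfies Definition 1.

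The Fourier coefficients of $P$ have absolute sum at most one. The series defining $Q_0$ therefore converge geometrically, and $Z_0=e_0+O(\eta)$.

Set $p_l^0=c_l\psi_0''(\alpha_l)$, so that $R_0=O(\eta)$. By (3) and (4), the actual operators differ from those of Step 3 by $O(\eta)$. Choosing $\nu$, then $h$, then $\eta$ makes all errors in (8) and (10) as small as desired. Since $\iota(e_0)=1$, the case $G=0$ proves the theorem. ∎

## Appendix C: Proof of Theorem 2b

**Step 1: The grid.** Fix an odd integer $q>\max(2\Delta,4)$. Choose $\ell$ such that

$$
\frac2{\pi q}\sum_{i=1}^{\ell}\frac1{2i-1}>2 .
$$

Let $g$ be the least even integer exceeding $\max(\ell k,g_0)$, where $g_0$ depends only on $q$ and is chosen below. Put $m=qg+1$, so that $m\le C_\Delta k$. The grid $\{\pi r/g\}$ has spacing greater than $\Delta$ beamwidths.

Multiply $a(\theta)$ by $e^{-\mathrm i(m-1)\theta/2}$, which leaves $a(\theta)a(\theta)^H$ unchanged. The normalized inner product of steering vectors $r$ grid steps apart is then

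$$
\rho_r=\frac{\sin(\pi mr/2g)}{m\sin(\pi r/2g)}=
\begin{cases}\pm1/m,& r\text{ even},\ r\not\equiv0\pmod{2g},\\ \pm\cot(\pi r/2g)/m,& r\text{ odd}.\end{cases}
$$

Place switch $j$ at grid index $2\ell(j-1)$. Give it anchors at the offsets $r=1,3,\dots,2\ell-1$. At least one grid point is left unused.

**Step 2: The verifier.** Assign a real unit row vector $z_l$, called its waveform, to each node. Define $Z_0$ by Fejér interpolation:

$$
a(\theta)^HZ_0=\sum_lF(\theta-\theta_l)z_l,\qquad F(\theta)=\Big(\frac{\sin g\theta}{2g\sin(\theta/2)}\Big)^2 .
$$

This is possible because $\deg F=2g-1\le(m-1)/2$. We have $B_l=a(\theta_l)z_l$.

The grid translates of $F$ sum to one. Hence $2\psi_0$ is at least the sum of the unused translates. If the grid point nearest to $\theta$ is unused, this sum is at least $4/\pi^2$. Otherwise it is at least

$$
\frac{\sin^2g\theta}{4g^2}\ge\frac{\operatorname{dist}(\theta,\{\theta_l\})^2}{\pi^2}.
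$$

So Definition 1 holds for every choice of waveforms.

**Step 3: The waveforms.** As the anchor weights tend to zero, $\mathcal G$ tends to the orthogonal projection onto $\mathcal V$. By continuity it suffices to treat this limit. Write $H=\mathbf B^*\mathcal G\mathbf B$ and $d=\mathbf B^*\mathcal GZ_0$.

Take orthonormal row vectors $y_1,\dots,y_k\in\mathbb R^{2k}$. Give the anchor at offset $r$ from switch $j$ the waveform $\operatorname{sign}(\rho_r)y_j$. The matrices $B_l/\sqrt m$ of these $\ell$ anchors have Gram matrix $E=I+O(1/m)$.

Let $c=(|\rho_1|,|\rho_3|,\dots,|\rho_{2\ell-1}|)^T$. For fixed odd $r$, we have $|\rho_r|\to2/(\pi qr)$ as $g\to\infty$. We may therefore choose $g_0$ so that

$$
\mu:=c^TE^{-1}\mathbf 1>2 .
$$

Also $c^TE^{-1}c\le1$, since this is the squared norm of a projection of a unit vector.

For a small $\nu$, give switch $j$ the waveform $\omega_jy_j+y_j'$. Here $\omega_j=(1-\nu^j)/\mu$, and each $y_j'$ is orthogonal to every $y_i$. Since $\langle B_l,Z_0\rangle=1$ at every node, we obtain

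$$
d_j=1-\omega_j\mu=\nu^j,\qquad H_{jj}=m(1-\omega_j^2c^TE^{-1}c)\in[3m/4,m].
$$

For $j\ne i$, we have $H_{ji}=\pm\langle y_j',y_i'\rangle$, with a sign fixed by the grid.

Prescribe $\|y_j'\|^2=1-\omega_j^2\ge3/4$ and $H_{ji}=L_{ji}H_{ii}\nu^{j-i}$ for $j>i$. For small $\nu$, the resulting Gram matrix of the $y_j'$ is diagonally dominant. Such vectors therefore exist in the remaining $k$ dimensions.

With $D_1=\operatorname{diag}(\nu^{-j})$ and $D_2=\operatorname{diag}(\nu^j/H_{jj})$, we get $D_1d=\mathbf 1$ and $D_1HD_2=L+O(\nu^2)$. ∎

## Appendix D: Proof of the Upper Bound in Theorem 3

We use three classical results.

- **Carathéodory [19].** A positive semidefinite Toeplitz matrix of rank $r$ is a positive combination of $r$ matrices $a(\theta_l)a(\theta_l)^H$ with distinct directions.
- **Fejér–Riesz [19].** A matrix $Z$ lies in $\mathcal K$ if and only if some $z\in\mathbb C^m$ satisfies $\|a^HZ\|^2+|a^Hz|^2\equiv1$.
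- **Milnor [20].** A subset of $\mathbb R^D$ defined by polynomial equations of degree at most two has at most $2\cdot3^{D-1}$ connected components.

By the first two results and Lemma 1, $n_X(\lambda)$ is the least rank of a positive semidefinite Toeplitz matrix $R$ for which

$$
X=(\lambda I+R)Z,\qquad \|a^HZ\|^2+|a^Hz|^2\equiv1,\qquad Rz=0 \tag{11}
$$

has a solution. These equations are quadratic. Let $\Lambda_r$ be the set of $\lambda>0$ for which such an $R$ exists with rank exactly $r$. We encode the rank condition with $O(m)$ further variables.

Let $r\ge1$, and let $R_r$ be the leading $r\times r$ block. A Hermitian Toeplitz matrix $R$ is positive semidefinite of rank $r$ exactly when both of the following hold:

1. $R_r$ is positive definite.
2. There is one coefficient vector $c\in\mathbb C^r$ that expresses every column after the first $r$ as a combination of its $r$ predecessors.

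Necessity follows from Carathéodory's decomposition. Conversely, the second condition bounds the rank by $r$, and the first supplies $r$ positive eigenvalues.

Next, let $S$ be the down-shift on $\mathbb C^r$, with basis $e_0,\dots,e_{r-1}$. We use a standard Toeplitz criterion [21]: $R_r$ is invertible if and only if

$$
R_ry=e_0,\qquad R_ry'=SR_re_{r-1} \tag{12}
$$

are solvable. Indeed, $SR_re_j-R_re_{j+1}$ is a multiple of $e_0$ for $j<r-1$. Under (12), the range of $R_r$ thus contains $e_0$ and is invariant under $S$, so it is all of $\mathbb C^r$.

Consider the set defined by (11), (12), the column recurrence, and $\lambda\lambda'=1$, with $R$ Hermitian Toeplitz. It is defined by quadratic equations in at most $2mT+10m+1$ real variables. It therefore has at most $2\cdot9^{m(T+5)}$ components. On each component, the sign of $\lambda$ and the signature of the invertible matrix $R_r$ are constant.

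Hence $\Lambda_r$ is the projection of a union of components, and so a union of at most $2\cdot9^{m(T+5)}$ intervals. The set $\Lambda_0$ is a single interval.

Finally, $n_X(\lambda)=\min\{r\le m:\lambda\in\Lambda_r\}$, and each endpoint of an interval accounts for at most two changes. Thus

$$
N(m,T)\le8(m+1)9^{m(T+5)}\le9^{m(T+6)}.\qquad ∎
$$

## Appendix E: Proof of Theorem 4

We reduce from Simultaneous Incongruences. An instance consists of integer pairs $1\le r_i\le q_i$ for $i=1,\dots,I$. The question is whether some integer $y$ satisfies $y\not\equiv r_i\pmod{q_i}$ for all $i$. This problem is NP-complete, by a result of Stockmeyer and Meyer [22, problem AN2].

**Step 1: The forest.** Let $\Omega=\prod_iq_i$, and let $\ell$ be the least integer with $2^{\ell-1}\ge\Omega+1$. For each $i$, form the chain

$$
u_1=\tau-r_i,\qquad u_{j+1}=2^{\ell-j-1}q_i-|u_j|\quad(1\le j\le\ell),\qquad u_{\ell+2}=q_i/2+1-|u_{\ell+1}| .
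$$

For $-1\le\tau\le\Omega+1$ and $j\le\ell$, induction gives $|u_j|\le2^{\ell-j}q_i$ and $u_j\equiv\pm(\tau-r_i)\pmod{q_i}$. Consequently,

$$
u_{\ell+2}=1+\operatorname{dist}(\tau-r_i,q_i\mathbb Z).
$$

Let $k_0=I(\ell+2)$, $K=2k_0+2$ and $C_0=2^\ell\Omega+2$. Add the following units, where $M_3$ is fixed in Step 3.

- For each chain unit $u$, add a sibling with value $u+C_0$, where the sibling of a root is a root. Give this sibling a child with offset $C_0$. On $[0,\Omega]$, the sibling is at least $1$ and its child equals $-u$.
- Give each $u_{\ell+2}$ exactly $K$ children with offset $7/4$. On $[-1,\Omega+1]$, their value is $3/4-\operatorname{dist}(\tau-r_i,q_i\mathbb Z)$.
- Add $K$ roots with value $\tau-\Omega$.
- Add a root with value $\tau+M_3+1$, and give it $K$ children with offset $M_3+1$. For $\tau\ge-M_3$, these children equal $-\tau$.

The total number $k$ of units is polynomial in the input length and does not depend on $M_3$. The forest has two properties.

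**(Y)** If $y\in\{0,\dots,\Omega-1\}$ is a solution, then at $\tau=y+1/8$ every unit has modulus at least $1/8$, and exactly $2k_0+1$ units are positive.

**(N)** If there is no solution, then at every $|\tau|\le M_3$ at least $K$ units have value at least $1/4$.

For (Y), the chain values lie in $\pm\frac18+\frac12\mathbb Z$, and all the distances are at least $7/8$. Each chain unit and its two companions contribute two positive units, and the last root contributes one.

For (N), if $\tau\in[-1,\Omega+1]$, its nearest integer violates an incongruence, so some distance is at most $1/2$. Outside that interval, one of the last two groups applies.

Set $n=k+2k_0+1$. Then $n<k+K$ and $n<2k$.

**Step 2: The data.** Apply Appendix B with $m=512k$ and $G=m/2$ guards at

$$
\vartheta_g=(2g+1)\pi/G,\qquad 0\le g<G .
$$

Choose the parameters so that all errors in (8) and (10), as well as $\|Z_0-e_0\|$, are at most $\delta$.

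Let $f_2(\theta)=\sin^{2k+2}(\theta/2)$. Then $\Pi f_2=f_2$ and $\iota(f_2)=0$. Choose $M_1\ge\Omega$ such that

$$
M_1f_2(\vartheta_g)>\Omega|f_*(\vartheta_g)|+1\qquad\text{for all }g, \tag{13}
$$

and put $M_2=16M_1$. With $Y_1=\mathbf BD_2L^{-1}b$, let $x$ be a rational vector within $\epsilon^2$ of

$$
X_0+\epsilon(Y_1-M_1f_2).
$$

**Step 3: The range $1-\epsilon M_2\le\lambda\le1$.** Write $\lambda=1-\epsilon\tau$. Define $s,v$ for the forest switches as in Theorem 1. For the guards, put $s_g'=p_g/\epsilon$ and $v_g'=w_g/\epsilon$. Let

$$
U=\tau e_0-M_1f_2-\sum_gs_g'a(\vartheta_g).
$$

For small $\epsilon$, equations (5), (8) and (10) give

$$
v=Ls-b-\iota(U)\mathbf 1-e,\qquad v_g'=-\langle a(\vartheta_g),\Pi U\rangle-e_g',
$$

where

$$
\|e\|+\|e'\|\le C\delta(1+\|s\|+\|s'\|) \tag{14}
$$

and $C$ is independent of $\delta$. The complementarity relation $s'^Tv'=0$ reads

$$
\Big\|\Pi\sum_gs_g'a(\vartheta_g)\Big\|^2=\sum_gs_g'\big(\tau f_*(\vartheta_g)-M_1f_2(\vartheta_g)+e_g'\big). \tag{15}
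$$

The left side is at least $2^{-\mathrm{poly}(k)}\|s'\|^2$. To see this, test against $\sin^{2k}(\theta/2)$ times the Fejér kernel of degree $G-1$ centered at one guard. This function lies in $\mathcal W_0$ and vanishes at all the other guards.

It follows that $\|s'\|\le C_1(M_2+\|e'\|)$, where $C_1$ depends only on $k$. Lemma 3 bounds $\|s\|$ by a constant times $1+\|s'\|+\|e\|$. For small $\delta$, inequality (14) therefore gives $\|e\|+\|e'\|=O(\delta)$. We make this smaller than $3^{-k}/8$.

Then $|\iota(U)|\le C_2M_2$, with $C_2$ depending only on $k$. Set $M_3=C_2M_2$. This is not circular, because $k$, $M_2$ and $C_2$ do not depend on $M_3$.

If the instance has no solution, apply (N) and Lemma 3 at the input $\iota(U)$. The order is then at least $k+K>n$ throughout the present range.

For $0\le\tau\le\Omega$, relations (13) and (15) force $s'=0$, so $\iota(U)=\tau$. If the instance has a solution $y$, then (Y) gives a unique estimate of order exactly $n$ at $\lambda=1-\epsilon(y+1/8)$.

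We also record that, for either kind of instance, the solution $(Z_1,R_1)$ at $\lambda=1$ satisfies

$$
\operatorname{rank}R_1\le2k,\qquad \psi_{Z_1}(\vartheta_g)\le2\epsilon M_1 . \tag{16}
$$

**Step 4: All smaller RPs.** Take $\epsilon$ small enough that $x=e_0+O(\eta)$ and $R_1=O(\eta)$. We first show that the verifier $Z$ at any $\lambda\in(0,1]$ is close to $e_0$.

Since $e_0\in\mathcal K$, the projection property gives $\langle x-\lambda Z,Z-e_0\rangle\ge0$. Since $\|Z\|\le1$, we also have $\langle e_0,Z-e_0\rangle\le-\frac12\|Z-e_0\|^2$. Together these imply

$$
\|Z-e_0\|\le2\|x-e_0\|=O(\eta). \tag{17}
$$

Now let $\lambda=1-t$ with $\epsilon M_2\le t<1$, and let $(Z,R)$ be a solution of least order. Put

$$
F=RZ-R_1Z_1=Z_1-\lambda Z .
$$

The pair $(Z_1,R_1)$ solves (2) at this $\lambda$ for the data $x-tZ_1$. Hence $\|F\|\le t$ and $\lambda\|Z-Z_1\|\le t$. Using (17) when $t>1/2$, we get $\|Z-Z_1\|\le2t$ in all cases.

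At each guard, (16) gives

$$
\operatorname{Re}\big(\overline{a(\vartheta_g)^HZ_1}\;a(\vartheta_g)^HF\big)\ge1-4\epsilon M_1-\lambda\ge3t/4 .
$$

Let $D=R-R_1$. This matrix is Hermitian Toeplitz, so $\|D\|\le\sqrt{2m}\,\|De_0\|$. From $F=DZ+R_1(Z-Z_1)$ and (17), we obtain $De_0=F+O(\eta)t$. For small $\eta$, it follows that

$$
\|De_0\|\le2t,\qquad \operatorname{Re}\,a(\vartheta_g)^HDe_0\ge t/2\quad\text{for all }g .
$$

Averaging over the guards gives $D_{00}-\operatorname{Re}D_{G0}\ge t/2$. Let

$$
E=\begin{pmatrix}I_G&-I_G\\-I_G&I_G\end{pmatrix},
$$

which has spectral norm $2$. Then

$$
\frac{mt}2\le\operatorname{tr}(DE)\le2\sqrt{\operatorname{rank}D}\,\|D\|\le4t\sqrt{2m\operatorname{rank}D}.
$$

Thus $\operatorname{rank}D\ge m/128=4k$. By (16), $n_x(\lambda)\ge2k>n$. Together with Step 3, this shows that an instance with a solution gives case 1 of the theorem, and an instance without one gives case 2.

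**Step 5: Size of the reduction.** The numbers $M_1,M_2,M_3$ can be taken to be integers of polynomial bit length. By Section III-A, the successive parameters $\delta,\nu,h,\eta,\epsilon$ also have polynomial bit length. The data are built from rational linear algebra, trigonometric functions, and the geometrically convergent series for $Q_0$. They can therefore be computed within $\epsilon^2$ in polynomial time. ∎
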